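\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,enumerate,cite}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Number of Candidate Balls for Outlier Recognition with a High Outlier Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Geometric algorithms for outlier recognition produce a list of candidate balls, one of which covers nearly all the inliers with at most $1+\epsilon$ times their radius. If the inliers form a small fraction $\beta$ of the data, the core-set trees of Ding and Ye give a list of size $(1/\beta)^{2/\epsilon+O(1)}$. We show that this exponent can be divided by four, asymptotically, and by no more. Let $\kappa=1+1/(2\epsilon+\epsilon^2)$, and allow a ball to miss a sufficiently small fixed fraction of the inliers. Using random spherical codes, we prove that as $\beta\to0$ every algorithm needs $(1/\beta)^{\lfloor\kappa\rfloor-o(1)}$ candidates, whatever its running time. We also prove that $(1/\beta)^{\kappa+o(1)}$ candidates suffice, so the exponent is exactly $\kappa$ whenever $\kappa$ is an integer. Our algorithm uses no core-set: it adds Gaussian noise to one random input point and averages the denoised versions of that point. As a consequence, the smallest ball enclosing $n^{o(1)}$ out of $n$ points in $\mathbb{R}^d$ can be $(1+\epsilon)$-approximated in randomized time $n^{\kappa+1+o(1)}d$, for fixed $\epsilon$.
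\end{abstract}

\section{Introduction}
In a dataset collected without supervision, the items of interest may be a small minority. This is always the case when the data consist of many classes, because each class sees all the others as outliers. Several different subsets can then be equally plausible as the inliers. The best that an algorithm can do is to output a list of candidates, which are afterwards compared by some score or inspected by hand. The length of the list determines the cost of that second stage.

Ding and Ye~\cite{DY} modeled the inliers as a set of small radius, which leads to the problem of {\em minimum enclosing ball (MEB) with outliers}. Their algorithm grows a random tree and attaches a candidate center to each node. For $n$ points with outlier ratio $\gamma$, it finds a ball that has at most $1+\epsilon$ times the optimal radius and excludes at most $(1+\delta)\gamma n$ points. The tree has roughly $(1+1/\delta)^{2/\epsilon}$ nodes, independently of $n$ and the dimension. They use a forest of such trees when $\gamma$ is high, and they treat multi-class data one class at a time.

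The high-ratio case is expensive. Write $\beta=1-\gamma$ for the fraction of inliers. To retain, say, $99\%$ of the inliers, one has to take $\delta=\Theta(\beta)$, and the forest then has $(1/\beta)^{2/\epsilon+O(1)}$ nodes. The term $2/\epsilon$ is the size of the greedy core-set~\cite{BC03}. Since optimal core-sets have size $\lceil1/\epsilon\rceil$~\cite{BC08}, one might expect the right exponent to be $1/\epsilon$. It turns out to be half of that.

\noindent\textbf{Our main contributions.} Throughout the paper we set
\[
\alpha=1+\epsilon,\qquad \kappa=\frac{\alpha^2}{\alpha^2-1}=1+\frac{1}{2\epsilon+\epsilon^2}.
\]
Let $L(\epsilon,\beta,\rho)$ be the number of candidates needed when a ball may miss a fraction $\rho$ of the inliers (see Definition~\ref{def-list}).

\begin{theorem}
\label{the-main}
Fix $\epsilon>0$ and $0<\rho<1/\lceil\kappa\rceil$, and let $\beta\to0$.
\begin{enumerate}[(1)]
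\item $(1/\beta)^{\lfloor\kappa\rfloor-o(1)}\le L(\epsilon,\beta,\rho)\le(1/\beta)^{\kappa+o(1)}$.
\item If $\alpha<2$, then $L(\epsilon,\beta,\rho)\ge(1/\beta)^{1+\Omega(1)}$. If $\alpha\ge2$, then $L(\epsilon,\beta,\rho)=\Theta(1/\beta)$.
\end{enumerate}
\end{theorem}

Thus the optimal exponent is $\frac1{2\epsilon}+O(1)$. The theorem also gives an infinite sequence of exact thresholds: for every integer $m\ge2$, the exponent is below $m$ if and only if $\alpha>\sqrt{m/(m-1)}$, and it equals $m$ at that ratio. For example, $\sqrt2$ is the threshold for subquadratic lists, and by part (2), $2$ is the threshold for almost linear lists.

The upper bound comes from a sampler that produces each candidate in time linear in the input size. In the high-ratio case it also speeds up the optimization problem of~\cite{DY} (Corollary~\ref{cor-opt}), and a single list serves all the small classes of a dataset at once (Corollary~\ref{cor-all}).

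Two restrictions should be kept in mind. First, our lower bounds concern lists that must recognize a hidden inlier set. They are not running time bounds for finding just one ball that covers many points. Second, the exponent $\kappa+o(1)$ of our algorithm requires $\beta\to0$ and $\rho\ge\beta^{o(1)}$. For constant $\gamma$ and $\delta\to0$ we prove a lower bound with exponent $\frac1{2\epsilon}-O(1)$ (Proposition~\ref{pro-simplex}), but no matching upper bound.

\subsection{Other Related Work}
Core-sets were first applied to MEB with outliers by B\u{a}doiu, Har-Peled and Indyk~\cite{BHI}. Ding~\cite{D20} replaced the tree of~\cite{DY} by $O(\frac1{1-\gamma}(1+\frac1\delta)^{2/\epsilon+1})$ independent paths and obtained sub-linear running time. The exact problem is NP-hard~\cite{Shen}, and enumerating the optimal core-sets of~\cite{BC08} gives a $(1+\epsilon)$-approximation in time $n^{1/\epsilon+O(1)}d$. Gao et al.~\cite{Gao} obtained better volume guarantees by outputting an ellipsoid. Producing a list when the inliers are a minority is known as {\em list-decodable learning}~\cite{CSV}. The trade-off between list size and accuracy was studied for Gaussian inliers by Chen et al.~\cite{CCKL}; we assume only a bound on the radius.

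The number $\kappa$ has appeared before. Every point set has a subset of at most $\lceil\kappa\rceil$ points whose radius is within a factor $1+\epsilon$ of the whole, and the regular simplex shows that this is tight~\cite{BK,KS}. Such a subset need not give a good center, which is why the core-sets of~\cite{BC08} are about twice as large. Theorem~\ref{the-main} says that a good center can nevertheless be sampled at the price of guessing $\kappa$ inliers.

Our tools are borrowed from several areas. The lower bound uses the known fact that random spherical codes below capacity are list decodable (see~\cite{ZV}); we include a proof of the form that we need. The random process in our algorithm is Eldan's {\em stochastic localization}~\cite{Eldan}, in the Gaussian channel form of El Alaoui and Montanari~\cite{EM}. Its analysis uses the formula for relative entropy as the energy of a drift (see~\cite{Lehec}) and the usual potential for exponential weights~\cite{CL}. Gaussian observations have also been used to bound covering numbers~\cite{Liu,Mourtada} and to filter points in near neighbor search~\cite{ALRW}.

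\subsection{Preliminaries}
Point sets are multisets, $\|\cdot\|$ is the Euclidean norm, and $Ball(c,r)$ is the closed ball with center $c$ and radius $r$. The radius of a set is the radius of its MEB.

\begin{definition}[Class]
Let $P$ be a set of $n$ points in $\mathbb{R}^d$, let $0<\beta\le1$ and let $r>0$. A $(\beta,r)$-class is a subset $S\subseteq P$ with $|S|\ge\beta n$ and radius at most $r$. For $0<\rho<1$, a ball $\rho$-recognizes $S$ if it contains all but at most $\rho|S|$ points of $S$.
\end{definition}

\begin{definition}[List Size]
\label{def-list}
$L(\epsilon,\beta,\rho)$ is the least $L$ for which there is a randomized algorithm with the following property. Given any $P$ and $r$, in any dimension, it outputs at most $L$ balls of radius $(1+\epsilon)r$; and for each $(\beta,r)$-class $S$, with probability at least $1/2$ one of these balls $\rho$-recognizes $S$.
\end{definition}

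\begin{definition}[Bi-criteria Approximation~\cite{DY}]
Let $r_{\text{opt}}$ be the least radius of a subset of $P$ with at least $(1-\gamma)n$ points, and let $P_{\text{opt}}$ be such a subset. A ball is an $(\epsilon,\delta)$-approximation if its radius is at most $(1+\epsilon)r_{\text{opt}}$ and it excludes at most $(1+\delta)\gamma n$ points of $P$.
\end{definition}

The two sets of parameters are related by $\beta=1-\gamma$ and $\rho\beta=\delta\gamma$. A ball of radius $(1+\epsilon)r_{\text{opt}}$ that $\rho$-recognizes $P_{\text{opt}}$ is an $(\epsilon,\delta)$-approximation. The analysis in~\cite{DY} in fact gives recognition. Indeed, if the current ball misses more than $\delta\gamma n$ inliers, then at least $\delta\gamma n$ of the $(1+\delta)\gamma n$ farthest points are missed inliers, and this is all that the sampling step there requires.

Section~\ref{sec-lower} contains the lower bounds. Section~\ref{sec-upper} gives the algorithm and completes the proof of Theorem~\ref{the-main}. Section~\ref{sec-multi} treats many classes at once.

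\section{Our Lower Bounds and Analyses}
\label{sec-lower}
A hard instance should have many classes, while no ball of the enlarged radius contains more than a few of them. We begin with the regular simplex, which works for every outlier ratio. We then perturb it to gain one more unit in the exponent at the thresholds.

\subsection{An Example for Every Outlier Ratio}
\begin{proposition}
\label{pro-simplex}
Fix a rational $\gamma\in(0,1)$ and $0<\epsilon<\sqrt2-1$, and let $m=\lceil\kappa\rceil-1$. For every sufficiently small $\delta$ there is an instance $(P,\gamma)$ with the following property. Suppose that for each optimal subset $P_{\text{opt}}$, a random list of at most $L$ balls of radius $(1+\epsilon)r_{\text{opt}}$ contains, with probability at least $1/2$, a ball missing at most $\delta\gamma n$ points of $P_{\text{opt}}$. Then $L=\Omega(\delta^{-m})$.
\end{proposition}
\begin{proof}
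Note that $2\le m<\kappa$. Let $D=\lceil1/\delta\rceil-1$, and choose $n$ such that $q=\gamma n/D$ is a positive integer. Place $q$ points at each standard basis vector of $\mathbb{R}^{D+m}$, and the remaining points at the origin. This is possible for small $\delta$, since then $(D+m)q\le n$.

Any $j$ basis vectors have radius $\sqrt{1-1/j}$. Removing $\gamma n=Dq$ points leaves at least $m$ different basis vectors, and the MEB of $m$ basis vectors contains the origin. Hence $r_{\text{opt}}^2=1-1/m$, and each choice of $m$ basis vectors, together with the origin, gives an optimal subset. Since $\delta\gamma n<q$, a ball that serves this subset contains all $m$ of the vectors.

Now $\theta=\alpha^2(1-1/m)<1$, so a ball of radius $\alpha r_{\text{opt}}=\sqrt\theta$ contains at most $1/(1-\theta)$ basis vectors. It therefore serves $O(1)$ of the $\binom{D+m}{m}$ choices. The list serves at least half of the choices in expectation, and the bound follows. \qed
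\end{proof}

\subsection{Random Spherical Codes}
The simplex gives nothing for $m=\kappa$, because then a single ball covers all its vertices. We replace it by random unit vectors in logarithmic dimension. Many $m$-tuples of these vectors have slightly positive inner products, which makes their radius smaller, whereas no large set of vectors has comparable correlation.

\begin{theorem}
\label{the-code}
Fix $\alpha>1$, an integer $m\ge2$ and $t\in(0,1)$. Put
\[
r^2=\Big(1-\frac1m\Big)(1-t),\quad \theta=\alpha^2r^2,\quad \Delta=(1-t)^{m-1}\big(1+(m-1)t\big).
\]
Assume that $\theta<1$, and let $0<a<m-\frac{\ln\Delta}{\ln\theta}$. Then there is a constant $j$ such that, for all large $n$, some set of $n$ unit vectors in dimension $O(\log n)$ has the following properties:
\begin{enumerate}[(1)]
\item every ball of radius $\alpha r$ contains fewer than $j$ of the points;
\item at least $n^a$ subsets of size $m$ have radius at most $r$.
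\end{enumerate}
\end{theorem}

The proof uses two classical facts. The first is the null distribution of a sample correlation matrix.

\begin{lemma}~\cite[Theorem 5.1.3]{Muirhead}
\label{lem-gram}
Let $G$ be the Gram matrix of $j\le d$ independent uniform unit vectors in $\mathbb{R}^d$. On the region where $G$ is positive definite, its entries above the diagonal have the joint density
\[
\frac{\Gamma(d/2)^j}{\pi^{j(j-1)/4}\prod_{i=0}^{j-1}\Gamma((d-i)/2)}\,(\det G)^{(d-j-1)/2}.
\]
For fixed $j$, the leading factor is $\Theta(d^{j(j-1)/4})$.
\end{lemma}

\begin{lemma}~\cite{Jung}
\label{lem-jung}
A set of $m$ points with diameter at most $D$ has radius at most $D\sqrt{(m-1)/(2m)}$.
\end{lemma}

\begin{proof}[of Theorem~\ref{the-code}]
The $m\times m$ matrix with diagonal entries $1$ and all other entries $t$ is positive definite, and its determinant is $\Delta\in(0,1)$. Choose $\xi>0$ such that $a'=m-(1+\xi)^2\frac{\ln\Delta}{\ln\theta}$ is larger than $a$. Let
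\[
d=\Big\lceil\frac{2(1+\xi)\ln n}{\ln(1/\theta)}\Big\rceil,\qquad\text{so that}\qquad\theta^{d/2}=\Theta(n^{-1-\xi}),
\]
and draw $n$ independent uniform unit vectors in $\mathbb{R}^d$.

We first consider (1). Suppose that $p_1,\dots,p_j$ lie in a ball of radius $\sqrt\theta$, and let $\bar p$ be their mean and $G$ their Gram matrix. The mean minimizes the average squared distance, so
\[
1-\|\bar p\|^2=\frac1j\sum_i\|p_i-\bar p\|^2\le\theta.
\]
Testing $G$ on the all-ones vector shows that its largest eigenvalue is at least $j\|\bar p\|^2\ge j(1-\theta)$. The trace is $j$, so the other eigenvalues sum to at most $j\theta$. By the inequality of arithmetic and geometric means,
\[
\det G\le j\Big(\frac{j\theta}{j-1}\Big)^{j-1}\le ej\,\theta^{j-1}.
\]
For fixed $j$, Lemma~\ref{lem-gram} and a union bound show that (1) fails with probability at most
\[
n^{j+o(1)}\big(ej\,\theta^{j-1}\big)^{d/2}=n^{-\xi j+(1+\xi)\left(1+\frac{\ln(ej)}{\ln(1/\theta)}\right)+o(1)}.
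\]
We fix $j$ so large that this is at most $n^{-m}$ for all large $n$.

Next we consider (2). By continuity there is $\tau>0$ such that every symmetric $m\times m$ matrix with unit diagonal and other entries in $[t,t+\tau]$ is positive definite and has determinant at least $\Delta^{1+\xi}$. Let $Y$ count the $m$-subsets whose Gram matrix has this form. Such a subset has diameter at most $\sqrt{2(1-t)}$, so its radius is at most $r$ by Lemma~\ref{lem-jung}. Lemma~\ref{lem-gram} gives
\[
\E Y\ge n^{m-o(1)}\Delta^{(1+\xi)d/2}=n^{a'-o(1)}.
\]
Since $Y\le n^m$, the outcomes violating (1) contribute at most $1$ to $\E Y$. For large $n$, some outcome therefore satisfies both (1) and $Y\ge n^a$. \qed
\end{proof}

\subsection{Parameter Settings}
\label{sec-settings}
We now derive the lower bounds of Theorem~\ref{the-main}. Take the point set of Theorem~\ref{the-code} with $n=\lfloor m/\beta\rfloor$. The subsets in property (2) are then $(\beta,r)$-classes. By property (1), a ball of radius $\alpha r$ can $\rho$-recognize at most $2^jn^{\lfloor\rho m\rfloor}$ of them. A valid list recognizes at least half of them in expectation. Letting $a$ approach its upper limit, we obtain
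\begin{equation}
\label{eq-lower}
L(\epsilon,\beta,\rho)\ge(1/\beta)^{m-\lfloor\rho m\rfloor-\frac{\ln\Delta}{\ln\theta}-o(1)}.
\end{equation}
In both applications below we have $m\le\lceil\kappa\rceil$, and thus $\lfloor\rho m\rfloor=0$.

\textbf{The case $\kappa\ge2$.} Let $m=\lfloor\kappa\rfloor$. Then $\alpha^2(1-1/m)\le1$, so $\theta\le1-t$ and $|\ln\theta|\ge t$. On the other hand, $\ln\Delta=O(t^2)$ as $t\to0$, because the linear terms cancel. Hence $\ln\Delta/\ln\theta$ can be made arbitrarily small, and (\ref{eq-lower}) gives the exponent $\lfloor\kappa\rfloor-o(1)$.

\textbf{The case $\alpha<2$.} Let $m=2$, and choose $t\in(0,1)$ with $1+t>\alpha^2/2$. Then $\theta<1-t^2=\Delta<1$. Hence $\ln\Delta/\ln\theta<1$, and (\ref{eq-lower}) gives the exponent $1+\Omega(1)$.

Finally, take $\lfloor1/\beta\rfloor$ points with mutual distances larger than $2\alpha r$. Each point is a class, so $L(\epsilon,\beta,\rho)\ge\lfloor1/\beta\rfloor/2$ for every $\alpha$. This covers the remaining cases.

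\section{Our Algorithm and Analyses}
\label{sec-upper}
\subsection{Algorithm for Sampling a Candidate}
We first explain the idea. Pick a random point $p_0\in P$ and observe it through noise, as $V_s=sp_0+B_s$ for $0\le s\le1$, where $B$ is a standard Brownian motion in $\mathbb{R}^d$. Given $V_s=v$, the posterior weights and the posterior mean of $p_0$ are
\begin{equation}
\label{eq-mean}
w_p(s,v)=\frac{e^{\ip{p}{v}-s\|p\|^2/2}}{Z(s,v)},\qquad M(s,v)=\sum_{p\in P}w_p(s,v)\,p,
\end{equation}
where $Z(s,v)=\sum_{p\in P}e^{\ip{p}{v}-s\|p\|^2/2}$. Our candidate is the average of $M(s,V_s)$ over time.

On a rare event, the noise happens to push the observation toward the center of the hidden class. As long as the posterior mean is far from an inlier, this push increases the weight of that inlier. Weights cannot exceed $1$, so the mean must be close to the inlier on average. Comparing the gain in weight with the probability of the push produces the exponent $\kappa$.

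\begin{algorithm}
\caption{Sampling One Candidate Ball}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE A set $P$ of $n$ points in $\mathbb{R}^d$, and parameters $r>0$, $\epsilon>0$, $0<\beta\le1$, $0<\rho<1$.
\ENSURE A ball of radius $(1+\epsilon)r$.
\STATE Let $\ell=\ln\frac{8}{\beta\rho}$, $R=\sqrt{2\ell}$ and $T=\lceil16\kappa\ell^2\rceil$. Rescale $P$ and $r$ so that $\alpha r=R$.
\STATE Independently draw a uniform point $p_0\in P$ and uniform times $s_1,\dots,s_T\in[0,1]$.
\STATE Sample a standard Brownian motion $B$ at these times, and let $V_{s_i}=s_ip_0+B_{s_i}$.
\STATE Compute $x=\frac1T\sum_{i=1}^TM(s_i,V_{s_i})$ from (\ref{eq-mean}).
\STATE Return $Ball(x,R)$, scaled back to the original units.
\end{algorithmic}
\end{algorithm}

\subsection{Quality Guarantee}
\begin{theorem}
\label{the-alg}
For every $(\beta,r)$-class $S$, the ball returned by Algorithm~\ref{alg} $\rho$-recognizes $S$ with probability at least
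\[
\eta=\exp\Big(-\kappa\big(\sqrt\ell+6\sqrt{\ln(4\ell/\rho)}\big)^2\Big),\qquad\text{where }\ \ell=\ln\frac8{\beta\rho}.
\]
\end{theorem}

We prepare the proof with four lemmas. We work in the rescaled units, so that $\ell>2$, $R^2=2\ell$ and $r^2=(1-1/\kappa)R^2$. Fix a point $c$ with $S\subseteq Ball(c,r)$.

The map $M(s,\cdot)$ is the gradient of $\ln Z(s,\cdot)$. Its Jacobian is the covariance matrix of $P$ under the weights $w_p(s,v)$, which is bounded and positive semidefinite. Hence $M$ is bounded, Lipschitz in $v$, and monotone:
\begin{equation}
\label{eq-monotone}
\ip{M(s,v)-M(s,v')}{v-v'}\ge0.
\end{equation}
Write $M_s=M(s,V_s)$, and let $\PP_0$ be the law of the path $V_s=sp_0+B_s$ used by the algorithm. For each real $k\ge1$, let $\PP_k$ be the law of the unique solution of
\begin{equation}
\label{eq-sde}
dV_s=\big(M_s+k(c-M_s)\big)\,ds+dB_s,\qquad V_0=0.
\end{equation}
This process models a push of strength $k$ and is used only in the analysis. With $\E_k$ denoting expectation under $\PP_k$, define
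\[
K(k)=\frac{k^2}2\,\E_k\!\int_0^1\|c-M_s\|^2ds,\qquad A_p(k)=\E_k\!\int_0^1\|p-M_s\|^2ds.
\]

\begin{lemma}
\label{lem-entropy}
The relative entropy of $\PP_k$ with respect to $\PP_0$ equals $K(k)$.
\end{lemma}
\begin{proof}
The Laplacian of $\ln Z$ in $v$ is $\sum_pw_p\|p\|^2-\|M\|^2$, and its derivative in $s$ is $-\frac12\sum_pw_p\|p\|^2$. Since $Z(0,0)=n$, It\^o's formula gives
\begin{equation}
\label{eq-logZ}
\ln\frac{Z(1,V_1)}n=\int_0^1\ip{M_s}{dV_s}-\frac12\int_0^1\|M_s\|^2ds.
\end{equation}
By the Cameron--Martin formula, averaged over $p_0$, the left side is the log-density of $\PP_0$ with respect to Wiener measure. The drift $b_s=M_s+k(c-M_s)$ is bounded. So by Girsanov's theorem~\cite{KaSh}, the log-density of $\PP_k$ is the right side of (\ref{eq-logZ}) with $b_s$ in place of $M_s$. Subtracting the two and substituting $dV_s=b_s\,ds+dB_s$, we get
\[
\ln\frac{d\PP_k}{d\PP_0}=\int_0^1\ip{b_s-M_s}{dB_s}+\frac12\int_0^1\|b_s-M_s\|^2ds.
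\]
Under $\PP_k$, the first term has mean zero and the second has mean $K(k)$. \qed
\end{proof}

The next lemma is the main step. It bounds the cost of the push and the distance to an inlier by one common budget.

\begin{lemma}
\label{lem-budget}
For every $k\ge1$, all but at most $\rho|S|/8$ points $p\in S$ satisfy
\begin{equation}
\label{eq-budget}
K(k)+\frac{k(k-1)}2A_p(k)\le k\ell+\frac{k^2}2r^2.
\end{equation}
\end{lemma}
\begin{proof}
From (\ref{eq-mean}) and (\ref{eq-logZ}), every $p\in P$ satisfies
\[
\ln\big(nw_p(1,V_1)\big)=\int_0^1\ip{p-M_s}{dV_s-M_s\,ds}-\frac12\int_0^1\|p-M_s\|^2ds.
\]
Let $\lambda_p$ be the mean of this quantity under $\PP_k$. We substitute $dV_s-M_s\,ds=k(c-M_s)\,ds+dB_s$ and use
\[
2\ip{p-M_s}{c-M_s}=\|p-M_s\|^2+\|c-M_s\|^2-\|p-c\|^2.
\]
The integral against $dB_s$ has mean zero, and we obtain the identity
\[
\lambda_p=\frac{k-1}2A_p(k)+\frac{K(k)}k-\frac k2\|p-c\|^2.
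\]
Thus (\ref{eq-budget}) holds for every $p\in S$ with $\lambda_p\le\ell$. By Jensen's inequality,
\[
\sum_{p\in P}e^{\lambda_p}\le\E_k\sum_{p\in P}nw_p(1,V_1)=n.
\]
So at most $ne^{-\ell}=\rho\beta n/8\le\rho|S|/8$ points have $\lambda_p>\ell$. \qed
\end{proof}

We now choose the strength of the push. Put
\[
u=\sqrt{2\ln(4\ell/\rho)}>2,\qquad K^*=\frac\kappa2(R+3u)^2.
\]

\begin{lemma}
\label{lem-choice}
There is $k>1$ such that $K(k)\le K^*$ and all but at most $\rho|S|/8$ points $p\in S$ satisfy
\begin{equation}
\label{eq-close}
\sqrt{A_p(k)}\le R-\frac{3u}{k-1}.
\end{equation}
\end{lemma}
\begin{proof}
The quadratic $g(k)=kR(R+3u)-\frac{k^2R^2}{2\kappa}$ has maximum $K^*$, and it vanishes at $k_1=2\kappa(1+3u/R)>1$. From $\ell=R^2/2$ and $r^2=(1-1/\kappa)R^2$ we have
\begin{equation}
\label{eq-g}
k\ell+\frac{k^2}2r^2=g(k)+\frac{k(k-1)}2R^2-3kuR.
\end{equation}

We claim that $g(k)\le K(k)\le K^*$ for some $k>1$. Solve (\ref{eq-sde}) for all $k$ with the same Brownian path. The solution is continuous in $k$ by Gronwall's inequality, so $K$ is continuous by bounded convergence. At $k=1$, inequality (\ref{eq-budget}) holds for at least one point, and (\ref{eq-g}) gives $K(1)\le g(1)-3uR<K^*$. If $K(k_1)\le K^*$, we take $k=k_1$, where $g(k_1)=0\le K(k_1)$. Otherwise some $k\in(1,k_1)$ has $K(k)=K^*\ge g(k)$. This proves the claim.

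For this $k$, every point satisfying (\ref{eq-budget}) has $A_p(k)\le R^2-6uR/(k-1)$, by (\ref{eq-g}). Now (\ref{eq-close}) follows from $\sqrt{A_p(k)}\le(A_p(k)+R^2)/(2R)$. \qed
\end{proof}

So far we have bounded only expected distances. Although $M_s$ can be very sensitive to the noise, its time average $X=\int_0^1M_s\,ds$ is stable.

\begin{lemma}
\label{lem-conc}
For every $k>1$ and $p\in P$,
\[
\PP_k\Big(\|p-X\|>\sqrt{A_p(k)}+\frac{2u}{k-1}\Big)\le e^{-u^2/2}.
\]
\end{lemma}
\begin{proof}
For an absolutely continuous path $h$ with $h_0=0$, let $\|h\|_H^2=\int_0^1\|\dot h_s\|^2ds$. We use Gaussian concentration on Wiener space~\cite{Ledoux}: if a bounded measurable function $F$ satisfies $|F(\omega+h)-F(\omega)|\le\Lambda\|h\|_H$ for all paths $\omega$ and all such $h$, then $\Pr(F(B)>\E F(B)+\Lambda u)\le e^{-u^2/2}$.

The noise in (\ref{eq-sde}) is additive, so the equation has a unique solution for every continuous driving path. Let $V$ and $V'$ be driven by $\omega$ and $\omega+h$. The difference $U=V'-V$ is absolutely continuous, and (\ref{eq-monotone}) gives
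\[
\frac12\frac d{ds}\|U_s\|^2=-(k-1)\ip{U_s}{M(s,V'_s)-M(s,V_s)}+\ip{U_s}{\dot h_s}\le\|U_s\|\,\|\dot h_s\|.
\]
Hence $\|U_1\|\le\int_0^1\|\dot h_s\|\,ds\le\|h\|_H$. Also $\|h_1\|\le\|h\|_H$. Integrating (\ref{eq-sde}) shows that
\[
(k-1)X=kc+\omega_1-V_1,
\]
so $X$ moves by at most $2\|h\|_H/(k-1)$. We may therefore take $F=\|p-X\|$ and $\Lambda=2/(k-1)$. Finally, $\E_kF\le\sqrt{A_p(k)}$ by Jensen's inequality. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{the-alg}]
Take $k$ from Lemma~\ref{lem-choice}. Extend $\PP_0$ and $\PP_k$ by the independent uniform times $s_1,\dots,s_T$; this does not change the relative entropy. The point $x$ is a function of the path $V$ and these times. Let $\mathcal A$ be the event that $Ball(x,R)$ $\rho$-recognizes $S$. We first show that $\mathcal A$ is likely under $\PP_k$.

Given the path, $x$ is an average of $T$ independent vectors with mean $X$ and total variance at most $\int_0^1\|M_s-c\|^2ds$. Hence $\E_k\|x-X\|^2\le2K^*/(k^2T)$. Since $u>2$ and $\ell>2$, we have $R/u+3\le4\sqrt{\ell/2}$. Markov's inequality now gives
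\[
\PP_k\Big(\|x-X\|>\frac uk\Big)\le\frac{\kappa(R/u+3)^2}T\le\frac{8\kappa\ell}T\le\frac1{2\ell}.
\]

Call $p\in S$ {\em lost} if it satisfies (\ref{eq-close}) and yet $\|p-X\|>R-u/(k-1)$. By Lemma~\ref{lem-conc}, each point is lost with probability at most $e^{-u^2/2}=\rho/(4\ell)$. So more than $\rho|S|/2$ points are lost with probability at most $1/(2\ell)$.

Outside these two exceptional events, $Ball(x,R)$ misses at most $\rho|S|/8+\rho|S|/2$ points of $S$. Therefore $\PP_k(\mathcal A)\ge1-1/\ell$.

We now pass to $\PP_0$. By Lemma~\ref{lem-entropy} and the data processing inequality for the indicator of $\mathcal A$, we have $K^*\ge\PP_k(\mathcal A)\ln\frac1{\PP_0(\mathcal A)}-\ln2$. Let $y=\sqrt{\ln(4\ell/\rho)}>\sqrt2$, so that $K^*=\kappa(\sqrt\ell+3y)^2$. Using $\kappa>1$, and $(1-1/\ell)^{-1}\le(1+1/\ell)^2$ for $\ell\ge2$, we conclude that
\[
\ln\frac1{\PP_0(\mathcal A)}\le\frac{K^*+\ln2}{1-1/\ell}\le\kappa\Big(\sqrt\ell+3y+\frac1{10}\Big)^2\Big(1+\frac1\ell\Big)^2\le\kappa(\sqrt\ell+6y)^2.
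\]
This is the claimed bound. \qed
\end{proof}

\subsection{Boosting}
\label{sec-boost}
Run Algorithm~\ref{alg} independently $\lceil\eta^{-1}\ln(1/\mu)\rceil$ times. Any given class is then recognized with probability at least $1-\mu$. If $\epsilon$ is fixed, $\beta\to0$ and $\rho\ge\beta^{o(1)}$, then $\ell=(1+o(1))\ln(1/\beta)$ and $\ln(4\ell/\rho)=o(\ell)$. Therefore
\begin{equation}
\label{eq-eta}
1/\eta=(1/\beta)^{\kappa+o(1)}.
\end{equation}
This is the upper bound in Theorem~\ref{the-main}(1). If $\alpha\ge2$, the ball of radius $\alpha r$ around any inlier contains the whole class, so $\lceil1/\beta\rceil$ random input points suffice as centers. Together with Section~\ref{sec-settings}, this proves Theorem~\ref{the-main}.

\subsection{Complexity Analyses}
We count real arithmetic operations, elementary functions, and uniform or Gaussian samples at unit cost. One evaluation of $M$ takes $O(nd)$ time. The Brownian values are generated by sorting the times and adding independent Gaussian increments. So one candidate takes $O(T(nd+\log T))$ time and $O(nd+T)$ space, where $T=O(\kappa\ell^2)$. For the optimization problem, the radius need not be known.

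\begin{corollary}
\label{cor-opt}
Fix $\epsilon>0$. Let $\beta=1-\gamma\to0$ and $\delta=\rho\beta/\gamma$, where $\beta^{o(1)}\le\rho<1$. With probability at least $2/3$, an $(\epsilon,\delta)$-approximation for MEB with outliers can be computed in time $(1/\beta)^{\kappa+o(1)}nd$. In particular, for $m=n^{o(1)}$, a ball that contains at least $m$ points and has at most $1+\epsilon$ times the least possible radius can be computed in time $n^{\kappa+1+o(1)}d$, with the same probability.
\end{corollary}
\begin{proof}
Sample $\lceil2/\beta\rceil$ input points. By linear-time selection, find the least radius $r_0$ of a ball that is centered at one of them and contains at least $\beta n$ points. With probability at least $1-e^{-2}$ the sample meets $P_{\text{opt}}$, and then $r_{\text{opt}}\le r_0\le2r_{\text{opt}}$. If $r_0=0$, we return that ball.

Otherwise let $\zeta=\epsilon/\ell$, and try $r=r_0(1+\zeta)^{-i}$ for $0\le i\le\lceil\log_{1+\zeta}2\rceil$. One of these $O(\ell)$ values lies in $[r_{\text{opt}},(1+\zeta)r_{\text{opt}}]$. For each value, build the list of Section~\ref{sec-boost} with $\mu=1/6$ and with the ratio $\alpha/(1+\zeta)$ in place of $\alpha$. This changes $\kappa$ by $o(1)$. Around each candidate center, find the smallest ball containing at least $(1-\rho)\beta n=(1-(1+\delta)\gamma)n$ points, and return the smallest of these balls. The failure probability is at most $e^{-2}+1/6<1/3$, and the time bound follows from (\ref{eq-eta}).

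For the last statement, take $\beta=m/n$ and $\rho=1/(m+1)$, and note that $(1-\rho)m>m-1$. \qed
\end{proof}

\section{Extension for Multi-class Inliers}
\label{sec-multi}
Algorithm~\ref{alg} does not depend on the class that it is meant to find. Suppose that the data contain $N$ classes, possibly overlapping, each with at least $\beta n$ points and radius at most $r$. By a union bound, $\lceil\eta^{-1}\ln(N/\mu)\rceil$ candidates recognize all of them with probability at least $1-\mu$. No points need to be removed between the runs. Because the dependence on $N$ is logarithmic, we can even cover every small subset of small radius completely.

\begin{corollary}
\label{cor-all}
Fix $\epsilon>0$, and let $\lfloor\kappa\rfloor\le m\le n^{o(1)}$. For every set of $n$ points in any dimension and every $r>0$, there are $n^{\kappa+o(1)}$ balls of radius $(1+\epsilon)r$ such that each subset with at most $m$ points and radius at most $r$ lies entirely in one of them. For some point sets, $n^{\lfloor\kappa\rfloor-o(1)}$ balls are necessary.
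\end{corollary}
\begin{proof}
Take $\beta=1/n$ and $\rho=1/(m+1)$. Every nonempty subset in question is a $(\beta,r)$-class, and a ball that $\rho$-recognizes it contains it. There are $N\le(n+1)^m$ such subsets, so $\ln N=n^{o(1)}$. The upper bound follows from the union bound above and (\ref{eq-eta}).

For the lower bound with $\kappa\ge2$, apply Theorem~\ref{the-code} to subsets of size $\lfloor\kappa\rfloor$, with $t$ small as in Section~\ref{sec-settings}. Each ball contains at most $2^j$ of the subsets counted there. For $\kappa<2$, use $n$ points that are far apart. \qed
\end{proof}

\section{Conclusion}
When the inlier fraction $\beta$ tends to zero and a sufficiently small fixed fraction of the inliers may be missed, outlier recognition needs $(1/\beta)^{1/(2\epsilon)+O(1)}$ candidate balls, and this many suffice. The exponent is known exactly at the ratios $\sqrt{m/(m-1)}$ and at all ratios from $2$ on. Two questions remain open. One is the exact exponent between these ratios, where our bounds differ by less than one. The other is whether $(1/\delta)^{(1/2+o(1))/\epsilon}$ candidates suffice for a constant outlier ratio, which would match Proposition~\ref{pro-simplex}.

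\begin{thebibliography}{99}

\bibitem{ALRW}
A.~Andoni, T.~Laarhoven, I.~Razenshteyn, and E.~Waingarten.
Optimal hashing-based time-space trade-offs for approximate near neighbors.
In {\em Proceedings of SODA}, 2017.

\bibitem{BC03}
M.~B\u{a}doiu and K.~L. Clarkson.
Smaller core-sets for balls.
In {\em Proceedings of SODA}, pages 801--802, 2003.

\bibitem{BC08}
M.~B\u{a}doiu and K.~L. Clarkson.
Optimal core-sets for balls.
{\em Computational Geometry}, 40(1):14--22, 2008.

\bibitem{BHI}
M.~B\u{a}doiu, S.~Har-Peled, and P.~Indyk.
Approximate clustering via core-sets.
In {\em Proceedings of STOC}, pages 250--257, 2002.

\bibitem{BK}
R.~Brandenberg and S.~K\"onig.
No dimension-independent core-sets for containment under homothetics.
{\em Discrete \& Computational Geometry}, 49(1):3--21, 2013.

\bibitem{CL}
N.~Cesa-Bianchi and G.~Lugosi.
{\em Prediction, Learning, and Games}.
Cambridge University Press, 2006.

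\bibitem{CSV}
M.~Charikar, J.~Steinhardt, and G.~Valiant.
Learning from untrusted data.
In {\em Proceedings of STOC}, 2017.

\bibitem{CCKL}
Z.~Chen, S.~Compton, D.~Kane, and J.~Li.
High-accuracy list-decodable mean estimation.
arXiv:2511.17822, 2025.

\bibitem{D20}
H.~Ding.
A sub-linear time framework for geometric optimization with outliers in high dimensions.
In {\em Proceedings of ESA}, 2020. arXiv:2004.10090.

\bibitem{DY}
H.~Ding and M.~Ye.
A novel geometric approach for outlier recognition in high dimension.
arXiv:1804.09653, 2018.

\bibitem{EM}
A.~El~Alaoui and A.~Montanari.
An information-theoretic view of stochastic localization.
{\em IEEE Transactions on Information Theory}, 68(11), 2022.

\bibitem{Eldan}
R.~Eldan.
Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
{\em Geometric and Functional Analysis}, 23(2):532--569, 2013.

\bibitem{Gao}
C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan.
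Computing high-dimensional confidence sets for arbitrary distributions.
arXiv:2504.02723, 2025.

\bibitem{Jung}
H.~Jung.
\"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst.
{\em Journal f\"ur die reine und angewandte Mathematik}, 123:241--257, 1901.

\bibitem{KaSh}
I.~Karatzas and S.~E. Shreve.
{\em Brownian Motion and Stochastic Calculus}.
Springer, second edition, 1991.

\bibitem{KS}
M.~Kerber and R.~Sharathkumar.
Approximate \v{C}ech complexes in low and high dimensions.
arXiv:1307.3272, 2013.

\bibitem{Ledoux}
M.~Ledoux.
Isoperimetry and Gaussian analysis.
In {\em Lectures on Probability Theory and Statistics}, Lecture Notes in Mathematics 1648. Springer, 1996.

\bibitem{Lehec}
J.~Lehec.
Representation formula for the entropy and functional inequalities.
{\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49(3):885--899, 2013.

\bibitem{Liu}
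J.~Liu.
Minoration via mixed volumes and Cover's problem for general channels.
arXiv:2012.14521.

\bibitem{Mourtada}
J.~Mourtada.
Universal coding, intrinsic volumes, and metric complexity.
arXiv:2303.07279, 2023.

\bibitem{Muirhead}
R.~J. Muirhead.
{\em Aspects of Multivariate Statistical Theory}.
Wiley, 1982.

\bibitem{Shen}
V.~Shenmaier.
Complexity and approximation of the smallest $k$-enclosing ball problem.
{\em European Journal of Combinatorics}, 48:81--87, 2015.

\bibitem{ZV}
Y.~Zhang and S.~Vatedka.
List decoding random Euclidean codes and infinite constellations.
arXiv:1901.03790, 2019.

\end{thebibliography}

\end{document}
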